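# Rare Probability Estimation for Long $m$-grams: The Discount is an Inverse Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Absolute discounting assigns probability $(r-d)/n$ to a symbol seen $r$ times in $n$ samples. It is known to be multiplicatively consistent for a fixed regularly varying distribution, with $d$ equal to the tail index. In practice, however, the symbols are $m$-grams, and their length grows with the amount of data. We ask what the discount should be when $m$ is proportional to $\log n$, and answer for every Gibbs source on a finite or countable alphabet. Unless the source is lattice, the correct discount at count $r$ converges to $\min(r,\theta)$, where $\theta$ is the inverse temperature at which an $m$-gram has energy $\log n$. On a finite alphabet, lattice sources are exactly those for which no common discount is consistent. No heavy tail is needed, and for a Zipf vocabulary the discount exceeds the tail index. Negative values of $\theta$ give the add-constant rules, and the Kneser-Ney continuation counts consistently describe how unseen $m$-grams end. The results hold for independent $m$-grams with no mixing assumption, and for the overlapping $m$-grams of one $\psi$-mixing text. The main step is a ratio limit theorem, proved by switching single letters, which needs neither a spectral gap nor a local limit theorem.

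**Keywords:** Rare events, absolute discounting, Good-Turing, Kneser-Ney, Gibbs sources, regular variation

## 1. Introduction

More text does not remove rare events from a language model, because it invites us to count longer strings. A very successful remedy is to subtract one constant from every count. This is usually explained by the heavy tail of word frequencies. Yet the same remedy is applied to strings of characters, whose alphabet has no tail, and the constant is fitted anew for each string length. What does this constant measure?

Let $(X_i)_{i\in\mathbb Z}$ be a stationary source over a countable alphabet $A$ with at least two letters. Write $P(w)$ for the probability of a word $w$, and assume that it is always positive. We observe $n$ words $W_1,\dots,W_n$ of length $m=m_n$, called $m$-grams. Under *independent sampling* they are independent, each with law $P$. In a *running text* they are the overlapping windows $W_i=X_i\cdots X_{i+m-1}$. If $C_w$ is the number of times that $w$ is observed, the occupancy numbers and the rare probabilities are

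$$K_{n,r}:=\sum_{w\in A^m}\mathbf 1\{C_w=r\},\qquad M_{n,r}:=\sum_{w\in A^m}P(w)\mathbf 1\{C_w=r\},$$

and $K_n:=\sum_{r\ge1}K_{n,r}$. The Good-Turing estimator of $M_{n,r}$ (Good (1953)) and the absolute discounting estimator (Ney et al. (1994)) are, respectively,

$$G_{n,r}:=\frac{(r+1)K_{n,r+1}}{n}\qquad\text{and}\qquad \hat M_{n,r}(d):=\frac{(r-d)K_{n,r}}{n}.$$

Ohannessian and Dahleh (2012) proved that for independent samples from a fixed regularly varying distribution of index $\alpha\in(0,1)$, we have $\hat M_{n,r}(\alpha)/M_{n,r}\to1$ for each $r\ge 1$. They thereby identified the discount with the tail index. Their theorem does not cover a growing order $m$, and on a finite alphabet there are eventually no rare $m$-grams unless $m$ grows.

We show that when $\log n/m\to c$, the role of $\alpha$ is taken by

$$\theta(c):=\arg\min_\theta\,\{\theta c+\Lambda(\theta)\},\qquad \Lambda(\theta):=\lim_{m\to\infty}\frac1m\log\sum_{w\in A^m}P(w)^\theta. \tag{1}$$

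If $-\log P(w)$ is regarded as an energy, then $\theta(c)$ is the inverse temperature at energy $c$ per letter. Near probability $1/n$, the $m$-gram probabilities follow a power law of index $\theta(c)$, and the only obstruction to this is arithmetic. We deduce which smoothing rules are consistent at which orders, and we justify backing off to counts of distinct $m$-grams.

The theory for a fixed heavy-tailed distribution, which starts with Karlin (1967), has been refined by Ben-Hamou et al. (2017) and Favaro and Naulet (2023). Falahatgar et al. (2017, 2020) give risk guarantees for absolute discounting and for back-off smoothing, and Teh (2006) gives a Bayesian account of the algorithm of Kneser and Ney (1995). These works do not derive the discount of each order from the source. In applications it is fitted separately for each order and for the lowest counts (Chen and Goodman (1998)).

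The closest results come from the study of random trees. Bertoin (2008) throws independent balls into a multiplicative cascade, of which a memoryless source is the deterministic case. For integers $r>\theta>0$, he proves that $K_{n,r}$ is asymptotically proportional to $\Gamma(r-\theta)/r!$, with $\theta$ defined as in (1). In that setting the form of the occupancy numbers is therefore his. The same saddle point, accompanied by periodic fluctuations, governs the profiles of tries (Park et al. (2009)) and of suffix trees (Nicodème (2005); Gaither and Ward (2016)) for binary memoryless sources. These analyses give exact normalizations, which we do not, but they rely on a product structure. For sources with exponentially fading memory, one could substitute transfer operator methods (Guivarc'h and Hardy (1988)). We allow memory to fade arbitrarily slowly, and we treat the rare probabilities as well as the counts.

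Our method adapts the pattern-switching argument of Kesten (1963), in the tradition of the ratio limit theorem of Chung and Erdős (1951). The same double counting underlies the broad histogram method of de Oliveira et al. (1996). Reading a local Zipf exponent as an inverse temperature is familiar in physics (Mora and Bialek (2011)).

Section 2 shows that a biased coin admits no consistent discount. Section 3 defines Gibbs sources. Section 4 establishes the local power law and the resulting laws of large numbers, and Section 5 applies them to estimation. Section 6 is a summary. Appendix A contains two preliminary lemmas, and Appendix B contains the full proofs.

#### NOTATION

We write $H(w):=-\log P(w)$, $L:=\log n$, $\lambda_w:=nP(w)$ and $t_w:=H(w)-L=-\log\lambda_w$. Limits are taken as $n\to\infty$, possibly along a subsequence. Random quantities converge in probability, and $\sim$ means that a ratio tends to one. Positive constants $C$ and $\kappa$ may change from one argument to the next.

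## 2. Absolute Discounting is not Always Consistent

We use the multiplicative criterion of Ohannessian and Dahleh (2012).

**Definition 1 (Consistency)** *An estimator $\hat M_{n,r}$ is* consistent *if $\hat M_{n,r}/M_{n,r}\to1$ in probability. For $r\ge1$ and $K_{n,r}>0$, the* true discount *is*

$$D_{n,r}:=r-\frac{nM_{n,r}}{K_{n,r}}.$$

Thus $D_{n,r}$ is the discount that would make absolute discounting exact at count $r$. The method presumes that one value serves for all counts. This can fail for the simplest of sources.

**Proposition 2** *Let the letters be independent tosses of a coin with bias $p>1/2$, and let $L/m\to c$, where $\log\frac1p<c<\log\frac1{1-p}$. Under either sampling scheme, there is no sequence of random variables $\hat d_n$ for which $\hat M_{n,r}(\hat d_n)$ is consistent for all sufficiently large $r$.*

The cause is not the absence of a heavy tail. The probabilities of the $m$-grams all lie in one geometric progression, and a three-sided die with probabilities $(\frac12,\frac13,\frac16)$ will turn out to have a consistent discount.

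## 3. Gibbs Sources

We consider sources in which the effect of changing a letter is determined, approximately, by its neighbors.

**Definition 3 (Gibbs Source)** *For $k\ge0$ let*

$$\varepsilon_k:=\sup\big|H(xubvx')-H(xuavx')-H(ubv)+H(uav)\big|,$$

*where the supremum is over letters $a,b$, words $u,v\in A^k$, and finite, possibly empty, words $x,x'$. The source is* Gibbs *if $\varepsilon_0<\infty$ and $\varepsilon_k\to0$.*

Every memoryless source is Gibbs. On a finite alphabet, so are Markov chains of any order with positive transitions, and finite hidden Markov models with positive parameters (Chazottes and Ugalde (2003)). So is every stationary Gibbs measure of an absolutely summable interaction (Georgii (1988)). This includes long-range chains with phase transitions (Dyson (1969)). We assume neither a rate for $\varepsilon_k$ nor ergodicity.

Fix letters $a,b$ and a two-sided infinite context. Let $u_k$ and $v_k$ be its $k$ innermost letters on the left and on the right. The sequence $H(u_kbv_k)-H(u_kav_k)$ is Cauchy, and we call its limit $\delta$ an *increment*. The $k$th term is within $\varepsilon_k$ of $\delta$, so for all $x,x'$,

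$$\big|H(xu_kbv_kx')-H(xu_kav_kx')-\delta\big|\le2\varepsilon_k. \tag{2}$$

Exchanging $a$ and $b$ shows that $-\delta$ is also an increment.

**Definition 4 (Lattice Source)** *A Gibbs source is* lattice *if all of its increments lie in $h\mathbb Z$ for some $h>0$.*

For a memoryless source, the increments are the numbers $\log(P(a)/P(b))$.

Let $Z_m(\theta):=\sum_{w\in A^m}P(w)^\theta$ and $\theta_*:=\inf\{\theta:Z_1(\theta)<\infty\}$. By Lemma 13, the function $\Lambda$ in (1) exists on $(\theta_*,\infty)$, where it is convex and non-increasing. It equals $1-\theta$ times the Rényi entropy rate of order $\theta$. We do not assume that it is differentiable. Using one-sided derivatives, put

$$c_-:=-\lim_{\theta\to\infty}\Lambda'(\theta),\qquad c_+:=-\lim_{\theta\downarrow\theta_*}\Lambda'(\theta).$$

For $c\in(c_-,c_+)$, the minimum $s(c):=\min_{\theta>\theta_*}\{\theta c+\Lambda(\theta)\}$ is attained on a nonempty compact set. On a finite alphabet, $\theta_*=-\infty$, and $c_\pm$ are the limits of the extreme values of $H(w)/m$. Up to its endpoints, $(c_-,c_+)$ is then the whole range in which some $m$-grams have probability near $1/n$.

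A running text requires a further assumption. Let

$$\psi_g:=\sup\left|\frac{\mathbb P(F\cap F')}{\mathbb P(F)\mathbb P(F')}-1\right|,$$

over events of positive probability $F\in\sigma(X_i:i\le0)$ and $F'\in\sigma(X_i:i>g)$. We call the sample *admissible* if it is independent, or if it is a running text with $\psi_0<\infty$ and $\psi_g\to0$. The memoryless, Markov and hidden Markov sources above all satisfy this mixing condition.

## 4. Limit Theorems for Rare $m$-grams

### 4.1. Local Regular Variation

Fix a word $y$, possibly empty, and let $\mathcal W$ be the set of $m$-grams that end in $y$. A nonempty $y$ is needed only for Proposition 12.

**Definition 5 (Local Shape)** *Let $\theta\in\mathbb R$, and let $\sigma$ be a nonzero, locally finite, periodic measure on $\mathbb R$. We say that $\mathcal W$ has* local shape *$(\theta,\sigma)$ with norming $V_n$ if $\liminf\log V_n/L>0$ and the measures*

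$$\sigma_n(I):=\frac1{V_n}\sum_{w\in\mathcal W}\lambda_w^\theta\,\mathbf 1\{t_w\in I\}$$

*have two properties. They converge vaguely to $\sigma$, and for each $\gamma>0$ there is a $C$ such that, for all large $n$,*

$$\sigma_n[-T,T]\le Ce^{\gamma T}\quad\text{for all }T>0. \tag{3}$$

*If $\sigma$ is Lebesgue measure, we call $\mathcal W$* locally regularly varying *with index $\theta$.*

In the last case, the number of words with $\lambda_w\in d\lambda$ is asymptotically $V_n\lambda^{-\theta-1}d\lambda$. Condition (3) plays the part of Potter's bounds.

**Theorem 6** *Let the source be Gibbs, and let $L/m\to c\in(c_-,c_+)$. Then the minimizer $\theta(c)$ in (1) is unique, and $s(c)>0$. There is a norming $V_n=e^{ms(c)+o(m)}$ such that every subsequence has a further subsequence along which $\mathcal W$ has a local shape $(\theta(c),\sigma)$. Moreover:*

*(i) If the source is not lattice, then $\mathcal W$ is locally regularly varying with index $\theta(c)$ along the whole sequence.*

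*(ii) If the source is lattice and $A$ is finite, then every such $\sigma$ is purely atomic.*

**Proof sketch** Weight the words by $P(w)^\theta$. Turning an occurrence of $uav$ into $ubv$ shifts the energy by about $\delta$ and multiplies the weight by about $e^{-\theta\delta}$. Outside a set of exponentially small weight, the numbers of occurrences of the two patterns are in this same ratio. Counting switches in both directions then shows that the weighted law of the energy is almost invariant under a shift by $\delta$, up to an exponentially small error. That error is negligible, because a bounded window around $L$ has weight $e^{-o(m)}$. Every limit $\sigma$ is therefore invariant under all increments. ■

Uniqueness of the minimizer implies that $\theta(c)=s'(c)$ is continuous and non-increasing. The next result covers shorter orders over a heavy-tailed vocabulary.

**Proposition 7** *Let the source be memoryless, with $\#\{a:P(a)\ge x\}\sim x^{-\alpha}\ell(1/x)$ as $x\downarrow0$, where $\alpha\in(0,1)$ and $\ell$ is slowly varying. If $m=o(L)$, then $A^m$ is locally regularly varying with index $\alpha$.*

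### 4.2. Laws of Large Numbers

A superscript $y$ restricts a count or a probability to $\mathcal W$. Given a local shape, put

$$J_r:=\int\lambda^{r-\theta}e^{-\lambda}\,\sigma(dt),\qquad\text{where }\lambda=e^{-t}.$$

Since $\sigma$ is nonzero and periodic, $J_r$ is positive, and it is finite exactly when $r>\theta$. For Lebesgue measure its value is then $\Gamma(r-\theta)$.

**Theorem 8** *Suppose that $m=O(L)$, that the sample is admissible, and that $\mathcal W$ has local shape $(\theta,\sigma)$. Then for every $r\ge0$, with infinite limits allowed,*

$$\frac{K^y_{n,r}}{V_n}\to\frac{J_r}{r!},\qquad\frac{nM^y_{n,r}}{V_n}\to\frac{J_{r+1}}{r!},\qquad\frac{K^y_n}{V_n}\to\sum_{i\ge1}\frac{J_i}{i!}.$$

**Proof sketch** A word overlaps appreciably with only polynomially many successors in $L$, and only polynomially many words overlap appreciably with themselves. Since $V_n$ is at least a power of $n$, almost all pairs of relevant words have nearly independent Poisson counts. Chebyshev's inequality handles the words with bounded $t_w$, and (3) handles the rest. ■

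## 5. Consistent Probability Estimation

In Sections 5.1 and 5.2, the source is Gibbs, the sample is admissible, $L/m\to c\in(c_-,c_+)$, and $\theta=\theta(c)$.

### 5.1. Good-Turing Estimation and the True Discount

The Good-Turing estimator is unaffected by arithmetic.

**Proposition 9** *Whether or not the source is lattice, $G_{n,r}$ is consistent for every $r\ge 0$ with $r+1>\theta$.*

For absolute discounting there is a dichotomy, which is our main result.

**Theorem 10**

*(i) If the source is not lattice, then for every $r\ge1$,*

$$D_{n,r}\to\min(r,\theta).$$

*In particular, if also $r>\theta$, then $\hat M_{n,r}(\hat d_n)$ is consistent if and only if $\hat d_n\to\theta$.*

*(ii) If the source is lattice and $A$ is finite, then no sequence of random variables $\hat d_n$ makes $\hat M_{n,r}(\hat d_n)$ consistent for all sufficiently large $r$.*

The limiting discount thus depends on the order and the sample size only through $m/\log n$, and it is non-decreasing in this ratio. At counts $r\le\theta$, the whole count is discounted.

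### 5.2. Consistent Estimators

#### ESTIMATING THE DISCOUNT

Ohannessian and Dahleh (2012) estimate the tail index by $\hat\alpha:=K_{n,1}/K_n$, and propose the estimators

$$\hat M^{(1)}_{n,0}:=\hat\alpha\frac{K_n}n,\qquad\hat M^{(1)}_{n,r}:=\hat M_{n,r}(\hat\alpha)\ \ (r\ge1),\qquad\hat M^{(2)}_{n,r}:=\binom{r-\hat\alpha}{r}\hat\alpha\frac{K_n}n.$$

These remain valid when there is no tail index to estimate.

**Proposition 11** *Suppose that the source is not lattice.*

*(i) For every $r\ge1$ with $r>\theta$, we have $r-(r+1)K_{n,r+1}/K_{n,r}\to\theta$.*

*(ii) If $0\le\theta<1$, then $\hat\alpha\to\theta$, and $\hat M^{(1)}_{n,r}$ and $\hat M^{(2)}_{n,r}$ are consistent for all $r\ge0$.*

*(iii) If $\theta<0$, then $A$ is finite. For any $r\ge0$ and $\beta>0$, the add-$\beta$ estimator $(r+\beta)K_{n,r}/(n+\beta|A|^m)$ is consistent if and only if $\beta=-\theta$.*

Add-constant smoothing and absolute discounting are therefore one rule, used at temperatures of opposite signs.

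#### KNESER-NEY CONTINUATION COUNTS

Kneser and Ney (1995) back off to a distribution that weights each $(m-1)$-gram by the number of distinct letters seen before it. This distribution gives mass $K^y_n/K_n$ to the ending $y$. The probability that an independent new $m$-gram ends in $y$, given that it is unseen, is $M^y_{n,0}/M_{n,0}$. The two agree.

**Proposition 12** *If the source is not lattice and $0<\theta<1$, then for every fixed word $y$,*

$$\frac{K^y_n}{K_n}\sim\frac{M^y_{n,0}}{M_{n,0}}.$$

*For a memoryless source, both sides converge to $P(y)^\theta/Z_{|y|}(\theta)$.*

The ordinary frequency of $y$ converges instead to $P(y)$. It is therefore the wrong estimate of this conditional probability, even when the letters are independent. Fractional powers of counts have been used for back-off by Parikh et al. (2014). Here the exponent equals the discount.

### 5.3. Examples

Consider first the memoryless source $(\frac12,\frac13,\frac16)$. It is not lattice, because $\log2/\log3$ is irrational. Here $c=\sum_aP(a)^\theta H(a)/Z_1(\theta)$, which gives the following values.

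| $\log n/m$ (rounded) | $\theta$ | Consistent rule |
|---|---|---|
| 1.403 | $-1$ | add one (Laplace) |
| 1.300 | $-1/2$ | add one half (Krichevsky-Trofimov) |
| 1.195 | $0$ | empirical frequencies, for $r\ge1$ |
| 1.096 | $1/2$ | subtract one half, for $r\ge1$ |
| 1.011 (the entropy) | $1$ | subtract one, for $r\ge2$ |

Now let the letters be independent words from the Zipf law $P(j)=j^{-1/\alpha}/\zeta(1/\alpha)$. This source is not lattice, and

$$\Lambda(\theta)=\log\zeta(\theta/\alpha)-\theta\log\zeta(1/\alpha),\qquad c_-=\log\zeta(1/\alpha),\qquad c_+=\infty.$$

We always have $\theta(c)>\theta_*=\alpha$. The pole of $\zeta$ gives $-\Lambda'(\theta)=(\theta-\alpha)^{-1}+O(1)$, so

$$\theta(c)=\alpha+1/c+O(c^{-2})\quad\text{as }c\to\infty.$$

Combine Proposition 7 and Theorem 8 with Theorem 10, applied along subsequences. For any orders with $\liminf L/m>c_-$, we find that *the true discount converges to the tail index if and only if $m=o(\log n)$.*

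## 6. Summary

We determined the discount for $m$-grams whose length is proportional to the logarithm of the sample size. For a non-lattice Gibbs source, it is the inverse temperature $\theta(\log n/m)$, capped at the count itself. The regular variation that absolute discounting needs does not have to be assumed, since long words produce it at the scale where rare events occur. On a finite alphabet, lattice sources are the only exception.

Our results concern joint $m$-gram probabilities, and give convergence in probability without a rate. They do not bound the loss of a full interpolated conditional model. The endpoints $c_\pm$, and finite values $c>c_+$ on infinite alphabets, are not covered.

## Appendix A. Preliminaries

### A.1. Almost Additivity of the Energy

**Lemma 13** *For a Gibbs source, let $\eta_k:=2\sum_{i=1}^k\varepsilon_{\min(i-1,k-i)}$. Then $\eta_k=o(k)$, and for every word $x$ and every $w\in A^k$,*

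$$|H(xw)-H(x)-H(w)|\le\eta_k. \tag{4}$$

*For $\theta>\theta_*$, the numbers $\Lambda_k(\theta):=k^{-1}\log Z_k(\theta)$ are finite and converge, and $|\Lambda(\theta)-\Lambda_k(\theta)|\le|\theta|\eta_k/k$.*

**Proof** We have $\varepsilon_k\le2\varepsilon_0$ and $\varepsilon_k\to0$, so $\eta_k=o(k)$. Changing the $i$th letter of $w$ changes $H(xw)-H(w)$ by at most $2\varepsilon_{\min(i-1,k-i)}$. Hence the ratios $P(xw)/P(w)$, for $w\in A^k$, are within a factor $e^{\eta_k}$ of each other. Their average with weights $P(w)$ is $P(x)$, which proves (4).

Iterating (4) with $k=1$ shows that every $Z_m(\theta)$ is finite. For $m=jk+i$ with $0\le i<k$, it also gives

$$|\log Z_m(\theta)-j\log Z_k(\theta)-\log Z_i(\theta)|\le|\theta|j\eta_k.$$

So the upper and lower limits of $\Lambda_m(\theta)$ are both within $|\theta|\eta_k/k$ of $\Lambda_k(\theta)$, for every $k$. ■

### A.2. Occurrences of Words in a Text

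In a running text, say that $w$ *leads to* $w'$ if

$$\mathbb P\{W_1=w,\ W_{1+d}=w'\}>P(w)/L^2\quad\text{for some }1\le d<m.$$

Call $w$ *exceptional* if it leads to itself. Under independent sampling, we declare that no word leads to any word, and we set $\psi_g=0$.

**Lemma 14** *Let the sample be admissible, $m=O(L)$, and $n$ large.*

*(i) Each word leads to $O(L^3)$ words, and there are $O(L^3)$ exceptional words.*

*(ii) Fix $T$. Uniformly over non-exceptional $w$ with $\lambda_w\le e^T$, the law of $C_w$ is within $o(1)$ of $\mathrm{Poi}(\lambda_w)$ in total variation. Uniformly over distinct such words $w,w'$, neither leading to the other, the law of $(C_w,C_{w'})$ is within $o(1)$ of $\mathrm{Poi}(\lambda_w)\otimes\mathrm{Poi}(\lambda_{w'})$.*

*(iii) There is a $\kappa>0$ such that $\mathbb P\{C_w\le r\}\le2^{r+1}e^{-\kappa\min(\lambda_w,\sqrt n)}$ for every non-exceptional $w$. For exceptional $w$, the same holds with $\kappa/m$ in place of $\kappa$.*

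*(iv) There are numbers $\omega_w\ge0$ with $\sum_w\omega_w=O(L)$ such that $\mathbb P\{C_w\ge r\}\le(1+\psi_0)^r\lambda_w^r+\lambda_w\omega_w$.*

**Proof** We treat a running text. For independent sampling, omit all terms that come from overlaps.

*(i)* For each $d$, the probabilities $\mathbb P\{W_1=w,W_{1+d}=w'\}$ sum over $w'$ to $P(w)$. So $w$ leads to at most $mL^2$ words. If $W_1=W_{1+d}=w$ with $d<m$, then $w$ has period $d$, and the text begins with $wu$, where $u$ consists of the last $d$ letters of $w$. Thus

$$\mathbb P\{W_1=W_{1+d}=w\}\le(1+\psi_0)P(w)P(u). \tag{5}$$

For a given $d$, the word $u$ determines $w$. At most $(1+\psi_0)L^2$ words $u\in A^d$ satisfy $(1+\psi_0)P(u)>L^{-2}$. Summing over $d$ proves the claim.

*(ii)* We treat a pair; the argument for one word is the same. Fix an integer $N$. Divide $\{1,\dots,n\}$ into $N$ intervals of length $n/N+O(1)$, and delete the last $m+\lceil L\rceil$ indices of each. The probability that a deleted index carries $w$ or $w'$ is $o(1)$. The joint law of the $N$ remaining count vectors is within $N\psi_{\lceil L\rceil}=o(1)$ of the product of its marginals.

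Within one interval, the expected number of pairs of indices that both carry a word of $\{w,w'\}$ is at most

$$\frac{2nm\,(P(w)+P(w'))}{L^2}+(1+\psi_0)\Big(\frac nN\Big)^2(P(w)+P(w'))^2=o(1)+O(N^{-2}).$$

Up to errors of this order, Bonferroni's inequality shows that the count vector equals $(1,0)$ with probability $\lambda_w/N$, equals $(0,1)$ with probability $\lambda_{w'}/N$, and is otherwise zero. It is therefore within $o(1)+O(N^{-2})$ of $\mathrm{Poi}(\lambda_w/N)\otimes\mathrm{Poi}(\lambda_{w'}/N)$. Adding the intervals gives a total error of $o(1)+O(1/N)$. Let $n\to\infty$ and then $N\to\infty$.

*(iii)* Let $l:=\lfloor1/P(w)\rfloor$, and let $Y$ count the indices $i\le l$ with $W_i=w$. Then $\mathbf E[Y]\ge1/2$. If $w$ is not exceptional,

$$\mathbf E[Y^2]\le1+2m/L^2+(1+\psi_0)\le4+\psi_0.$$

For any $w$, we have $\mathbf E[Y^2]\le(4+\psi_0)m$. By the Cauchy-Schwarz inequality, $\mathbb P\{Y\ge1\}\ge q$, where $q=1/(16+4\psi_0)$ in the first case, and $q$ is this number divided by $m$ in the second.

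Fix $g$ with $\psi_g\le1/2$. The sample contains

$$N:=\lfloor n/(l+m+g)\rfloor\ge\tfrac12\min(\lambda_w,\sqrt n)-1$$

intervals of $l$ indices, separated by gaps of $m+g$ indices. Given which of the earlier intervals contain $w$, each one contains it with probability at least $q/2$. Hence

$$\mathbb P\{C_w\le r\}\le2^r\,\mathbf E[2^{-C_w}]\le2^r(1-q/4)^N\le 2^{r+1}e^{-q\min(\lambda_w,\sqrt n)/8}.$$

*(iv)* The case $r=0$ is trivial. If $C_w\ge r\ge1$, then either $w$ has $r$ disjoint occurrences or it has two that overlap. The first event has probability at most $n^r(1+\psi_0)^{r-1}P(w)^r$. By (5), the second has probability at most $\lambda_w\omega_w$, where $\omega_w$ is the sum of $(1+\psi_0)P(u)$ over the periods $d<m$ of $w$. Since $d$ and $u$ determine $w$, we have $\sum_w\omega_w\le(1+\psi_0)m$. ■

## Appendix B. Proofs

### B.1. Proofs of Section 4.1

Assume the hypotheses of Theorem 6. We first show that a bounded window of energies contains as many words, to exponential order, as it possibly can.

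**Lemma 15** *There is a $B$ such that, for large $n$, the set $\{w\in\mathcal W:|t_w|\le B\}$ is nonempty and has at least $e^{ms(c)-o(m)}$ elements.*

**Proof** We begin with a coarser claim. For every $c\in(c_-,c_+)$, every $\gamma>0$ and all large $m$,

$$\#\{w\in A^m:|H(w)-cm|\le\gamma m\}\ge e^{m(s(c)-\gamma)}. \tag{6}$$

Take a compact interval in $(\theta_*,\infty)$ whose interior contains all minimizers of $\theta c+\Lambda(\theta)$. By Lemma 13, $f_k(\theta):=\theta c+\Lambda_k(\theta)$ converges uniformly on it. So for large $k$, the function $f_k$ has an interior minimizer $\theta_k$, and $f_k(\theta_k)\to s(c)$. Under the law $P(\cdot)^{\theta_k}/Z_k(\theta_k)$ on $A^k$, the energy has finite variance. Its mean is $kc$, because $f_k'(\theta_k)=0$.

Draw $j=\lfloor m/k\rfloor$ independent blocks from this law. With probability tending to one, their energies sum to within $m^{2/3}$ of $jkc$. Each such outcome has probability $e^{-mf_k(\theta_k)+o(m)}$, so there are at least $e^{mf_k(\theta_k)-o(m)}$ of them. Append the blocks to a fixed word of length $m-jk$. By (4), the resulting energy is within $j\eta_k+o(m)$ of $cm$. Taking $k$ large proves (6).

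Now choose $\kappa>0$ with $c\pm2\kappa\in(c_-,c_+)$. By (6) at these two values, there are a length $k$ and words $x_\pm\in A^k$ with

$$H(x_-)+\eta_k\le(c-\kappa)k,\qquad H(x_+)-\eta_k\ge(c+\kappa)k.$$

Let $B:=\varepsilon_0+\max|H(a)-H(b)|$, where the maximum is over the letters of $x_-x_+$.

Fix $\gamma\in(0,1)$ and let $j:=\lceil\gamma m/k\rceil$. Take any word $x$ of length $m-jk-|y|$ with $\big|H(x)-c|x|\big|\le\kappa\gamma|x|/2$. By (4),

$$H(xx_-^jy)\le cm-\kappa\gamma m/2+O(1),\qquad H(xx_+^jy)\ge cm+\kappa\gamma m/2-O(1).$$

For large $n$, these energies lie on opposite sides of $L$. Transform $x_-^j$ into $x_+^j$ one letter at a time. Each step changes the energy by at most $B$, so some $w\in\mathcal W$ with prefix $x$ has $|t_w|\le B$. By (6), the number of such prefixes is at least

$$\exp\{(1-\gamma)m\,(s(c)-\kappa\gamma/2)-O(1)\}.$$

Since $\gamma$ is arbitrary and $B$ does not depend on it, the lemma follows. ■

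Let $\theta$ be any minimizer in (1). Define a probability measure on $\mathcal W$ by

$$Q(w):=\frac{P(w)^\theta}{Z},\qquad Z:=\sum_{w\in\mathcal W}P(w)^\theta,$$

and let $\rho_n$ be the law of $t_w$ under $Q$. By Lemma 13, $n^\theta Z=e^{ms(c)+o(m)}$.

**Lemma 16 (Switching)** *For every increment $\delta$ and every $\gamma>0$, there is a $\kappa>0$ such that, for all large $n$ and all intervals $I$,*

$$\rho_n(I)\le e^\gamma\rho_n\big(I+\delta+[-\gamma,\gamma]\big)+e^{-\kappa m}.$$

**Proof** We may assume that $\delta\neq0$. Choose $k$ with $2\varepsilon_k\le\gamma$ and $8|\theta|\varepsilon_k\le\gamma$. Let $a$, $b$, $u=u_k$ and $v=v_k$ be as in (2). Call $i$ a *site* if $k<i\le m-|y|-k$. Let $N_a(w)$ count the sites at which an occurrence of $uav$ is centered in $w$, and define $N_b(w)$ likewise for $ubv$.

If $w'$ is obtained from $w$ by switching one such $uav$ to $ubv$, then (2) gives

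$$|t_{w'}-t_w-\delta|\le\gamma,\qquad e^{-\gamma/2}R\le\frac{Q(w')}{Q(w)}\le R,\qquad\text{where }R:=e^{-\theta\delta+2|\theta|\varepsilon_k}. \tag{7}$$

Call $w$ *typical* if

$$N_b(w)+2k+1\le e^{\gamma/2}R\,N_a(w). \tag{8}$$

We first show that atypical words have exponentially small $Q$-probability.

Given all other letters, a position outside the suffix $y$ carries any specified letter $a'$ with $Q$-probability at least $e^{-|\theta|\varepsilon_0}P(a')^\theta/Z_1(\theta)$. By averaging, the same bound holds given any subset of the other letters. Consider $\lfloor(m-|y|)/(2k+1)\rfloor$ disjoint blocks of length $2k+1$. Given the earlier blocks, each spells $uav$ with probability bounded away from zero. Hence there is a $\kappa_1>0$ such that $N_a\ge\kappa_1m$, except with exponentially small probability.

Next, for a site $i$ let

$$Y_i:=\mathbf 1\{ubv\text{ is centered at }i\}-R\,\mathbf 1\{uav\text{ is centered at }i\}.$$

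By (7), the conditional mean of $Y_i$, given all letters but the $i$th, is at most zero. If $i'\ne i$ and $i'\equiv i\pmod{k+1}$, then $Y_{i'}$ does not involve the $i$th letter. So within each residue class, the partial sums of the $Y_i$ form a supermartingale with bounded differences. Apply Azuma's inequality to each of the $k+1$ classes. For any fixed $\gamma'>0$, we obtain $N_b\le RN_a+\gamma'm$, except with exponentially small probability. With $\gamma'=(e^{\gamma/2}-1)R\kappa_1/2$, this bound and $N_a\ge\kappa_1m$ together imply (8) for large $m$.

We now count switches. A switch affects at most $2k+1$ sites, so $N_b(w')\le N_b(w)+2k+1$. For typical $w$, (7) and (8) therefore give

$$\frac{Q(w)}{N_a(w)}\le e^\gamma\frac{Q(w')}{N_b(w')}.$$

Sum this over all pairs $(w,i)$ such that $w$ is typical, $t_w\in I$, and $uav$ is centered at the site $i$. The left side sums to $Q\{w\text{ typical},\ t_w\in I\}$. The map $(w,i)\mapsto(w',i)$ is injective, so each $w'$ arises at most $N_b(w')$ times. The right side thus sums to at most $e^\gamma\rho_n(I+\delta+[-\gamma,\gamma])$. ■

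**Proof [Theorem 6]**

*Positivity of $s$.* We have $Q(w)=\lambda_w^\theta/(n^\theta Z)\le1$, and some word has $|t_w|\le B$. Hence $s(c)\ge0$, and this holds for every $c\in(c_-,c_+)$. Also $s(c')\le s(c)+\theta(c'-c)$ for all $c'$ in this interval. If $s(c)=0$, it follows that $\theta=0$. But then $s(c)=\Lambda(0)=\log|A|>0$, a contradiction.

*The norming.* Some increment is nonzero. Otherwise, (2) would show that $H$ varies by at most $\eta_m=o(m)$ over $A^m$, which contradicts (6) for two different values of $c$. Fix an increment $\delta_0>0$, and enlarge $B$ so that $B\ge2\delta_0$. By Lemma 15,

$$\rho_n[-B,B]=e^{-o(m)}. \tag{9}$$

Set $V_n:=n^\theta Z\rho_n[-B,B]/(2B)=e^{ms(c)+o(m)}$. Then $\log V_n/L\to s(c)/c>0$, and $\sigma_n=2B\rho_n/\rho_n[-B,B]$.

*The growth bound.* Take $\gamma\le\delta_0/2$, and apply Lemma 16 with the increment $-\delta_0$. By (9), for large $n$ and all $T\ge0$,

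$$\rho_n[0,T+\delta_0/2]\le e^\gamma\big(\rho_n[0,T]+2\rho_n[-B,B]\big).$$

Induction gives $\rho_n[0,i\delta_0/2]\le(2i+1)e^{\gamma i}\rho_n[-B,B]$ for all $i\ge0$. The negative half-line is treated in the same way, with the increment $\delta_0$. Since $\gamma$ is arbitrary, (3) follows.

*Invariance of limits.* By (3), every subsequence of $(\sigma_n)$ has a vaguely convergent subsequence. Its limit satisfies $\sigma[-B,B]\ge2B$. For a compact interval $I$, an increment $\delta$ and $\gamma>0$, Lemma 16 and (9) give

$$\sigma(I)\le\liminf\sigma_n\big(I+(-\gamma,\gamma)\big)\le e^\gamma\sigma\big(I+\delta+[-2\gamma,2\gamma]\big).$$

Letting $\gamma\downarrow0$ yields $\sigma(I)\le\sigma(I+\delta)$. Using $-\delta$ gives equality. Thus $\sigma$ is invariant under every increment, and in particular it is periodic.

*Uniqueness of $\theta$.* Let $\theta'$ be another minimizer, with measures $\sigma_n'$. Pass to a subsequence along which both families converge. Each $\sigma_n'(dt)$ is a constant multiple of $e^{(\theta-\theta')t}\sigma_n(dt)$. Both limits are nonzero and locally finite, so they are related in the same way. Both have period $\delta_0$, which forces $\theta=\theta'$.

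*Part (i).* The translations that preserve $\sigma$ form a closed subgroup of $\mathbb R$. If the source is not lattice, this subgroup is $\mathbb R$, so $\sigma$ is a multiple of Lebesgue measure. The multiple is one, because $\sigma_n[-B,B]=2B$. All subsequential limits agree, so the whole sequence converges.

*Part (ii).* Let the increments lie in $h\mathbb Z$, and choose $k$ with $2\varepsilon_k<h$. Two increments with the same $a,b,u_k,v_k$ differ by at most $2\varepsilon_k$, so they have a common value $\delta$. Write $u=u_k$ and $v=v_k$.

For any $x,x'$, expand $P(xuavx')$ and $P(xubvx')$ as sums over all extensions that have $j$ letters on each side of the switched letter, with $j$ large. Corresponding terms have ratio within a factor $e^{\varepsilon_j}$ of $e^\delta$. Letting $j\to\infty$ gives $H(xubvx')-H(xuavx')=\delta\in h\mathbb Z$.

Hence, on $A^m$, the value of $H$ modulo $h$ depends only on the first $k$ and the last $k$ letters. So $\sigma_n$ is supported on at most $|A|^{2k}$ cosets of $h\mathbb Z$. Any vague limit then has finite support in each bounded interval. ■

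**Proof [Proposition 7]**

Let $\tau_m(I):=\sum_{w\in A^m}P(w)^\alpha\mathbf 1\{H(w)\in I\}$ and $I_0:=[0,1]$. Regular variation gives $\tau_1(t+I)\sim\alpha|I|\ell(e^t)$ as $t\to\infty$, for each compact interval $I$ of positive length. We claim that

$$\frac{\tau_m(t+I)}{\tau_m(t+I_0)}\to|I|,\quad\text{uniformly over }t\ge L/2. \tag{10}$$

Put $g_I(z):=\int_{z+I}z'\,\tau_1(dz')$. The energy is the sum of the energies of the letters, so by symmetry among positions,

$$\int_{t+I}z\,\tau_m(dz)=m\sum_{x\in A^{m-1}}P(x)^\alpha g_I(t-H(x)).$$

The left side is $(t+O(1))\tau_m(t+I)$. Given $\gamma>0$, choose $z_0$ such that $g_I(z)/g_{I_0}(z)$ is within a factor $e^\gamma$ of $|I|$ for all $z>z_0$. In the terms with $t-H(x)\le z_0$, the last letter has bounded energy. These terms contribute $O(m)\tau_m(t+I)=o(t)\tau_m(t+I)$. The same holds for $I_0$. Comparing the remaining terms for $I$ and $I_0$ proves (10).

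Take $V_n:=n^\alpha\tau_m(L+I_0)$, so that $\sigma_n(I)=\tau_m(L+I)/\tau_m(L+I_0)$. By (10), $\sigma_n$ converges vaguely to Lebesgue measure. For a fixed letter $a$,

$$\tau_m(L+I_0)\ge P(a)^{\alpha(m-1)}\tau_1\big(L-(m-1)H(a)+I_0\big)\ge e^{-o(L)},$$

so $V_n\ge n^{\alpha-o(1)}$.

Iterating (10) with $I=[1,2]$ and $I=[-1,0]$ proves (3) for $T\le L/2$. For $T>L/2$, it follows from the last display and

$$\tau_m[0,L+T]\le e^{\gamma(L+T)}Z_1(\alpha+\gamma)^m\le e^{3\gamma T+o(L)},$$

since $\gamma>0$ is arbitrary. ■

### B.2. Proofs of Section 4.2

**Proof [Theorem 8]**

Each of the three statistics has the form

$$S=\sum_{w\in\mathcal W}\lambda_w^j\mathbf 1\{C_w\in U\}.$$

Either $U=\{r\}$ and $j\in\{0,1\}$, or $U=\{1,2,\dots\}$ and $j=0$, in which case we put $r=1$. Let $\phi(\lambda):=\lambda^j\,\mathbb P\{\mathrm{Poi}(\lambda)\in U\}$. We must show that

$$S/V_n\to\int\phi(e^{-t})e^{\theta t}\sigma(dt). \tag{11}$$

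*A bounded window.* Fix $T>0$ such that $\pm T$ are not atoms of $\sigma$. Let $S_T$ be the part of $S$ with $|t_w|\le T$. By (3), it has $O(V_n)$ terms, and they are uniformly bounded. By Lemma 14(i) and (ii),

$$\mathbf E[S_T]=\sum_{|t_w|\le T}\phi(\lambda_w)+o(V_n).$$

There are $O(L^3V_n)$ pairs of these words that coincide, contain an exceptional word, or have one member leading to the other. All other pairs of terms have covariance $o(1)$, uniformly. Thus $\operatorname{Var}(S_T)=o(V_n^2)$, and

$$S_T/V_n\to\int_{[-T,T]}\phi(e^{-t})e^{\theta t}\sigma(dt).$$

If the integral in (11) is infinite, we are done, because $S\ge S_T$. Otherwise $r+j>\theta$, and also $\theta>0$ if $U$ is infinite. It remains to bound the expected contributions from outside the window.

*Words with $t_w>T$.* By Lemma 14(iv), their expected contribution is at most

$$C\sum_{t_w>T}\lambda_w^{r+j}+O(L)=CV_n\int_{t>T}e^{-(r+j-\theta)t}\sigma_n(dt)+o(V_n).$$

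*Words with $t_w<-T$.* If $U$ is infinite, bound their contribution by their number, which is $V_n\int_{t<-T}e^{\theta t}\sigma_n(dt)$. If $U=\{r\}$, apply Lemma 14(iii) to three groups.

- There are at most $\sqrt n$ words with $\lambda_w>\sqrt n$. They contribute $O(n^{3/2}e^{-\kappa\sqrt n/m})=o(1)$.
- Each remaining exceptional word contributes $O(m)$, for a total of $O(L^4)=o(V_n)$.
- For all other words, we use $\lambda e^{-\kappa\lambda}\le C\lambda^{\theta-1}$, valid for $\lambda\ge1$. They contribute at most $CV_n\int_{t<-T}e^{t}\sigma_n(dt)$.

By (3), each of these three tail integrals tends to zero as $T\to\infty$, uniformly in large $n$. Markov's inequality completes the proof of (11).

We record one by-product. The estimates for $|t_w|\le T$ and for $t_w<-T$ did not use $r+j>\theta$. Hence, for every $r$ and every fixed $T$,

$$\mathbf E\sum_{t_w\le T}\lambda_w\mathbf 1\{C_w=r\}=O(V_n). \tag{12}$$

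■

### B.3. Proofs of Sections 2 and 5

The word $y$ is empty, except in the proof of Proposition 12.

**Proof [Proposition 9]** By Theorems 6 and 8, every subsequence has a further subsequence along which $nG_{n,r}/V_n$ and $nM_{n,r}/V_n$ both converge to $J_{r+1}/r!\in(0,\infty)$. Their ratio therefore tends to one along the whole sequence. ■

**Proof [Theorem 10]**

*(i)* If $r>\theta$, then Theorems 6 and 8 give

$$\frac{nM_{n,r}}{K_{n,r}}\to\frac{\Gamma(r+1-\theta)}{\Gamma(r-\theta)}=r-\theta.$$

So $D_{n,r}\to\theta$. The criterion for consistency follows from $\hat M_{n,r}(\hat d_n)/M_{n,r}=(r-\hat d_n)/(r-D_{n,r})$.

If $r\le\theta$, then $K_{n,r}/V_n\to\infty$. For every $T$,

$$nM_{n,r}\le e^{-T}K_{n,r}+\sum_{t_w\le T}\lambda_w\mathbf 1\{C_w=r\}.$$

By (12), the last sum divided by $K_{n,r}$ tends to zero. Since $T$ is arbitrary, $D_{n,r}\to r$.

*(ii)* Suppose that consistency holds for all $r\ge r_0$, where we may take $r_0>\max(\theta,0)$. Pass to a subsequence with a local shape $(\theta,\sigma)$. By Theorem 6(ii), $\sigma$ is purely atomic. By Theorem 8, consistency at count $r$ forces $\hat d_n\to r-J_{r+1}/J_r$. These limits must have a common value $d<r_0$. Consequently,

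$$J_{r_0+i}/J_{r_0}=(r_0-d)(r_0-d+1)\cdots(r_0-d+i-1)\quad\text{for all }i\ge1.$$

The left side is the $i$th moment of $\lambda=e^{-t}$ under the purely atomic probability measure $J_{r_0}^{-1}\lambda^{r_0-\theta}e^{-\lambda}\sigma(dt)$. The right side is the $i$th moment of the Gamma law with shape $r_0-d$. That law is determined by its moments and has no atoms, which is a contradiction. ■

**Proof [Proposition 2]** The source is Gibbs and has $\psi_g=0$. Its increments lie in $\mathbb Z\log\frac p{1-p}$, and $c_-=\log\frac1p$, $c_+=\log\frac1{1-p}$. Theorem 10(ii) applies. ■

**Proof [Proposition 11]** Part (i) follows from $K_{n,r+1}/K_{n,r}\to(r-\theta)/(r+1)$.

For (ii), we have $K_{n,1}/V_n\to\Gamma(1-\theta)$ and

$$\frac{K_n}{V_n}\to\int_0^\infty(1-e^{-\lambda})\lambda^{-\theta-1}d\lambda=\frac{\Gamma(1-\theta)}\theta, \tag{13}$$

where the limit is infinite if $\theta=0$. So $\hat\alpha\to\theta$. The claim for $\hat M^{(1)}_{n,r}$ follows from Theorem 10 when $r\ge1$, and from Proposition 9 when $r=0$. Since $\hat\alpha K_n=K_{n,1}$,

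$$\frac{n\hat M^{(2)}_{n,r}}{V_n}\to\binom{r-\theta}r\Gamma(1-\theta)=\frac{\Gamma(r+1-\theta)}{r!},$$

which is also the limit of $nM_{n,r}/V_n$.

For (iii), $Z_1(\theta)<\infty$ with $\theta<0$ forces $A$ to be finite. The convex function minimized in (1) has a unique, negative minimizer, so its value at $1$ exceeds its value at $0$. That is, $c>\log|A|$, and so $|A|^m=o(n)$. By Theorem 8, $nM_{n,r}/K_{n,r}\to r-\theta$ for all $r\ge0$. The ratio of the add-$\beta$ estimator to $M_{n,r}$ therefore tends to $(r+\beta)/(r-\theta)$. ■

**Proof [Proposition 12]** Let $V_n^y$ and $\sigma_n^y$ be the norming and the measures that Theorem 6 provides for the suffix $y$. By Theorem 8 and the integral in (13),

$$nM^y_{n,0}\sim\Gamma(1-\theta)V^y_n\sim\theta K^y_n.$$

The same holds for the empty word. Both ratios in the statement are thus asymptotic to $V_n^y/V_n$.

For a memoryless source, replacing the suffix $y$ by $y'\in A^{|y|}$ multiplies $\lambda_w$ by $P(y')/P(y)$. Therefore

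$$V_n\,\sigma_n[0,1]=V^y_n\sum_{y'\in A^{|y|}}\Big(\frac{P(y')}{P(y)}\Big)^\theta\sigma^y_n\big([0,1]+H(y)-H(y')\big).$$

The measure of each unit interval in this identity tends to one. By (3), the summands are bounded by $CP(y')^{\theta-\gamma}$, which is summable when $\gamma<\theta-\theta_*$. Dominated convergence gives $V_n/V_n^y\to Z_{|y|}(\theta)/P(y)^\theta$. ■
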